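# IDENTIFYING TRANSITION-INDEPENDENT STATE VARIABLES IN MIXED COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factorized world model is easier to interpret when its latent variables are the true state variables. A recent theorem guarantees this, up to permutation and factor-wise reparameterization, if the factors evolve independently and respond to actions in sufficiently different ways. However, its proof, like the related proofs in nonlinear ICA, first obtains a sum over all learned factors and must then separate the terms. This paper gives a proof in which that sum never appears. We express the current state in the true coordinates and the next state in the learned coordinates. A mixed derivative of the log transition density then leaves one term from each model, and the theorem follows because a line cannot contain two linearly independent vectors. The proof is self-contained and needs no linear system, eigendecomposition, or propagation along trajectories. It also shows that the full-rank condition can be relaxed to a pairwise one, so that two actions can identify any number of factors.

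## 1 INTRODUCTION

One action often moves several parts of a system that otherwise have no influence on each other. Opening the vent of a greenhouse, for example, changes how quickly every pot dries, although the moisture of one pot does not affect that of the next. An agent that sees only a nonlinear mixture of these quantities would like to recover each of them separately.

Independence alone does not permit such recovery (Hyvärinen & Pajunen, 1999), but dynamics and actions can. In their work on Transition-Independent Factorization (TIF), Anonymous (2027) prove that $K$ independently evolving factors are identifiable when a $K\times K$ matrix of action responses has full rank. We call this result the TIF theorem.

However, the known route to the theorem creates a difficulty that it must later remove. It writes both ends of a transition in the same coordinate system. One model is then simple, while the mixed derivative of the other is a sum over all $K$ factors. The original proof separates this sum by solving linear systems. Related proofs use a spanning argument (Lachapelle et al., 2026) or the uniqueness of eigenvectors (Hyvärinen & Morioka, 2017; Schell & Oberhauser, 2023).

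We avoid the sum by giving one end of the transition to each model. A true coordinate of the current state occurs in only one true factor. A learned coordinate of the next state occurs in only one learned factor. Differentiating in these two variables therefore compares one true factor directly with one learned factor.

**Contributions.** First, we prove the TIF theorem at full strength, including its $C^1$ regularity, using only a change of variables, the chain rule, and continuity. Second, we show that the same proof works under a pairwise diversity condition and without connectivity of the dynamical graph. Third, we compare it with the shortest forms of the earlier arguments that we know and identify the steps it eliminates.

## 2 PROBLEM FORMULATION

### 2.1 Transition-Independent Dynamics

The true state space $S=S_1\times\cdots\times S_K$ and the learned state space $Z=Z_1\times\cdots\times Z_K$ are products of open intervals. Each carries a Markov process driven by an exogenous action sequence. We write $s\to s'$ for a true transition and $z\to y$ for a learned one. Their densities factorize as

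$$
p(s'\mid s,a)=\prod_{k=1}^K p_k(s'_k\mid s_k,a),\qquad
\tilde p(y\mid z,a)=\prod_{i=1}^K \tilde p_i(y_i\mid z_i,a). \tag{2.1}
$$

Every factor is a conditional exponential family:

$$
p_k(s'_k\mid s_k,a)=\frac{b_k(s'_k)}{N_k(s_k,a)}\,e^{\phi_k(s'_k)^\top\lambda_k(s_k,a)},\qquad
\tilde p_i(y_i\mid z_i,a)=\frac{\tilde b_i(y_i)}{\tilde N_i(z_i,a)}\,e^{\tilde\phi_i(y_i)^\top\tilde\lambda_i(z_i,a)}. \tag{2.2}
$$

The sufficient statistics $\phi_k,\tilde\phi_i$ and the parameters $\lambda_k,\tilde\lambda_i$ take values in $\mathbb R^M$.

A transition $(s,s')$ is *feasible* if it lies in the interior of the support of $(s_{t-1},s_t)$ for some $2\le t\le T$, where $T$ is the trajectory length. The zeros of $p_k$ are those of $b_k$, so feasibility does not depend on the action $a_{t-1}$. The source uses this term without a formal definition, and Appendix C discusses its other readings.

### 2.2 Factor Identifiability

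The environment emits $o=f(s)$. The learned model encodes observations by $z=g(o)$ and emits $o=g^{-1}(z)$. The two coordinate systems are related by

$$
h=g\circ f:S\to Z,\qquad r=h^{-1}:Z\to S.
$$

The learned model *identifies the factors* if there are a permutation $\pi$ and $C^1$ diffeomorphisms $\psi_i:S_{\pi(i)}\to Z_i$ such that

$$
h_i(s)=\psi_i(s_{\pi(i)})\qquad\text{for all } s\in S \text{ and all } i. \tag{2.3}
$$

We write $\partial_k$ for the derivative in the $k$-th argument and $J_h=(\partial_kh_i)_{i,k}$ for the Jacobian. A matrix is *monomial* if every row and every column has exactly one nonzero entry.

## 3 IDENTIFIABILITY THEORY

Each factor has a signature that records, action by action, how strongly its next value is coupled to its current value. The idea of the proof is that a learned factor can depend on a true factor only if their signatures are parallel.

Given a transition $(s,s')$ and actions $a^{(1)},\dots,a^{(m)}$, put $y=h(s')$. The true and learned *response vectors* in $\mathbb R^m$ are

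$$
c_k=\Big(\phi_k'(s'_k)^\top\partial_1\lambda_k(s_k,a^{(j)})\Big)_{j=1}^m,\qquad
\tilde c_i=\Big(\tilde\phi_i'(y_i)^\top\partial_1\tilde\lambda_i(h_i(s),a^{(j)})\Big)_{j=1}^m. \tag{3.1}
$$

**Theorem 3.1** (TIF theorem; Anonymous, 2027, Theorems 3.1 and A.1)**.** *Let the two models have the form (2.1)–(2.2), and assume the following.*

1. *Both $f$ and $g$ are $C^1$ diffeomorphisms.*
2. *All sufficient statistics and parameters are $C^1$ in their state argument. The conditional and marginal densities are positive on the interiors of their supports.*
3. ***Action-response diversity.*** *At each feasible transition, some $K$ distinct actions make the $K\times K$ matrix $C$ with rows $\tilde c_1,\dots,\tilde c_K$ invertible.*
4. *The feasible transitions that satisfy Condition 3 form a connected graph on $S$.*

*If every admissible action sequence gives*

$$
p_O(o_{1:T}\mid a_{0:T-1})=\tilde p_O(o_{1:T}\mid a_{0:T-1}), \tag{3.2}
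$$

*then the learned model identifies the factors.*

The complete proof is in Appendix A. It differentiates the log density of $y$ given $s$ once in $s_k$ and once in $y_i$, which yields

$$
\boxed{\ \partial_i r_k(y)\,c_k=\partial_k h_i(s)\,\tilde c_i\qquad\text{for all } i,k.\ } \tag{3.3}
$$

No index is summed in (3.3). If two learned factors both had a nonzero derivative in $s_k$, both of their response vectors would be multiples of $c_k$, contradicting Condition 3. Hence each true factor enters only one learned factor.

## 4 IDENTIFIABILITY UNDER PAIRWISE DIVERSITY

The argument never compares more than two learned factors at a time, and it never follows a path of transitions. It therefore proves a stronger statement with no further work.

**Theorem 4.1** (Pairwise diversity suffices)**.** *Theorem 3.1 remains true when Conditions 3 and 4 are replaced by the following condition.*

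> *3′. Every state is an endpoint of some feasible transition at which, for some finite list of actions, every two of $\tilde c_1,\dots,\tilde c_K$ are linearly independent.*

The proof is in Appendix B, which also removes the exponential-family assumption for positive $C^2$ densities.

**Two actions for any number of factors.** Let $Z=\mathbb R^K$, with a standard Gaussian initial state and transitions $y_i\sim\mathcal N(\rho_i(a)z_i,1)$. This is (2.2) with $\tilde\phi_i(y_i)=y_i$ and $\tilde\lambda_i(z_i,a)=\rho_i(a)z_i$. Take two actions, with $\rho_i(1)=1/2$ and $\rho_i(2)=i/(K+1)$. Then

$$
\tilde c_i=\Big(\tfrac12,\ \tfrac{i}{K+1}\Big)
$$

at every transition, and these vectors are pairwise linearly independent. Under (3.2) every transition is feasible, so Condition 3′ holds for all $K$. Condition 3 fails for $K\ge3$ because there are too few actions.

**Diversity cannot be omitted for even one pair.** Suppose instead that $\rho_1(a)=\rho_2(a)$ for both actions. Rotating the first two coordinates by $45^\circ$ then preserves every trajectory distribution while mixing the two factors.

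## 5 COMPARISON WITH EXISTING PROOFS

We consider two questions: (1) What do the known arguments require once routine calculations are removed? (2) Which of those steps disappear in mixed coordinates?

**Baselines.** For one action, let $D_a$ and $\tilde D_a$ be the diagonal matrices of true and learned responses. Differentiating in a single coordinate system gives

$$
D_a=J_h(s')^\top\tilde D_aJ_h(s)=\sum_{i=1}^K(\tilde D_a)_{ii}\,\nabla h_i(s')\,\nabla h_i(s)^\top. \tag{5.1}
$$

There are two established ways to continue.

- *Elimination.* Invert $C$ to isolate each summand of (5.1), and conclude that each outer product $\nabla h_i(s')\nabla h_i(s)^\top$ is diagonal. Then argue from each endpoint to the other that both gradients have a single nonzero entry. This is the source's route, in its Eqs. (A.26)–(A.36). It is also the diagonal case of the spanning technique of Lachapelle et al. (2026).
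- *Diagonalization.* Find an invertible combination of the equations (5.1), and divide a second combination by it to cancel one Jacobian. Arrange that the quotient has distinct eigenvalues, and use the uniqueness of its eigenvectors. This adapts the spectral technique of temporal ICA and three-way decomposition to the present hypotheses.

**Table 1: Ingredients of the three arguments.**

| | Elimination | Diagonalization | This paper |
|---|---|---|---|
| Learned factors in each differentiated equation | $K$ | $K$ | $1$ |
| Dependence of each term on the Jacobians | bilinear | bilinear | linear |
| Separation of the factors | solve $K\times K$ systems | form a quotient with simple spectrum | not needed |
| Concluding fact | structure of diagonal outer products | uniqueness of eigenvectors | multiples of one vector are dependent |
| Independence used | all $K$ vectors | pairs | pairs |

**Results.** Both baselines spend their main step separating the terms of (5.1), and our proof has no such step. Algebraically, (3.3) is (5.1) multiplied on the left by $J_h(s')^{-\top}$. In mixed coordinates it comes directly from the chain rule, so (5.1) is never derived. The difference is visible in the two-action example of Section 4. For $K\ge3$ the source's linear systems are underdetermined there, whereas our proof applies unchanged.

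We also replace the source's transport of permutations along transition paths by continuity on $S$. That device is standard, and we claim no novelty for it.

## 6 RELATED WORK

**Nonlinear ICA with Temporal Structure.** Removing the Jacobian determinant by a mixed derivative across two time steps is an idea we take from Hyvärinen & Morioka (2017). Hälvä et al. (2021) and Schell & Oberhauser (2023) develop it for more general processes. Hyvärinen et al. (2019) and Yao et al. (2022) treat conditionally independent factors, using higher derivatives and the linear independence of $2K$ vectors. The hypotheses of these results differ from those of Theorem 3.1.

**Identifiability from Actions and Environments.** The closest work is Anonymous (2027), to which the model, the action-response matrix, and Theorem 3.1 are due. Lachapelle et al. (2026) study general sparse dependency graphs under sufficient-influence assumptions, and Rodríguez-Sánchez et al. (2025) study actions with sparse effects. For latent stochastic differential equations, Wang et al. (2026) show that two environments with pairwise distinct diffusion ratios suffice. Their proof uses whitening and a simple spectrum, followed by a continuity argument of the kind used in our last step.

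**Linear Uniqueness Theorems.** Pairwise non-proportionality is a classical uniqueness condition for three-way decompositions (Harshman, 1972; Leurgans et al., 1993). It has a counterpart in second-order source separation (Belouchrani et al., 1997). Applied to (5.1), the three-way results would also give the pointwise part of Theorem 4.1. Our collinearity step is related to the criterion of Jiang & Sidiropoulos (2004), which obtains uniqueness by ruling out rank-one combinations of several components. None of these results is used in our proof. What we add is the choice of coordinates in which the conclusion can be read from a single derivative.

## 7 CONCLUSION

This paper proves the TIF theorem by conditioning the learned next state on the true current state. In these coordinates, the mixed derivative says that dependence between a true factor and a learned factor forces their response vectors to be parallel. This removes the separation step from the existing arguments and shows that pairwise diversity is enough.

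**Limitations.** Like the original theorem, the results assume exact equality of distributions, scalar factors, and invertible observation maps. They give no finite-sample or optimization guarantee. Condition 3′ is sufficient, and we do not claim that it is necessary.

## A PROOF OF THE TIF THEOREM

*Proof of Theorem 3.1.* We derive (3.3), read from it that the Jacobian is monomial, and conclude by continuity.

**Step 1: Differentiating in mixed coordinates.**

Fix a feasible transition and an action $a=a_{t-1}$. By (3.2), the pair $(s,y)=(f^{-1}(o_{t-1}),g(o_t))$ has the same law in both models. The two conditional densities of $y$ given $s$ therefore agree:

$$
|\det J_r(y)|\prod_{k}p_k\big(r_k(y)\mid s_k,a\big)=\prod_i\tilde p_i\big(y_i\mid h_i(s),a\big). \tag{A.1}
$$

By Condition 2, we may take logarithms on a small box around the chosen transition. This gives

$$
\sum_k\phi_k\big(r_k(y)\big)^\top\lambda_k(s_k,a)-\sum_i\tilde\phi_i(y_i)^\top\tilde\lambda_i\big(h_i(s),a\big)=u(s)+v(y), \tag{A.2}
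$$

where $u$ collects the normalizers, and $v$ collects the base measures and the determinant.

(Equality almost everywhere is enough here. If $F$ denotes the left side, then $F(s,y)=F(s,\bar y)+F(\bar s,y)-F(\bar s,\bar y)$ for almost all quadruples, hence for all of them by continuity. Fixing $(\bar s,\bar y)$ gives (A.2) on the whole box, with $u$ and $v$ of class $C^1$.)

Differentiate (A.2) in $s_k$ and then in $y_i$. This is allowed because each summand is the inner product of a $C^1$ function of $s$ with a $C^1$ function of $y$. The right side vanishes. The variable $s_k$ occurs in only one term of the first sum, and $y_i$ occurs in only one term of the second. Listing the result for the actions of Condition 3, we obtain

$$
\partial_ir_k(y)\,c_k=\partial_kh_i(s)\,\tilde c_i\qquad\text{for all } i,k \tag{A.3}
$$

at the chosen transition $(s,s')$, where $y=h(s')$.

**Step 2: Reading off the Jacobian (local identifiability).**

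Fix $k$. The left sides of (A.3) are all multiples of $c_k$, while any two of the $\tilde c_i$ are linearly independent. Hence $\partial_kh_i(s)\ne0$ for at most one $i$, and for exactly one because $J_h(s)$ is invertible. The equation for that $i$ shows that $c_k\neq0$, so $\partial_ir_k(y)\ne0$ for the same $i$ and no other.

Thus $J_h(s)$ has one nonzero entry per column, and $J_r(y)=J_h(s')^{-1}$ has one per row. Since these matrices are invertible, $J_h$ is monomial at both $s$ and $s'$.

**Step 3: Fixing the permutation (global identifiability).**

By Condition 4, every state is an endpoint of such a transition, so $J_h$ is monomial throughout $S$. Nonzero entries remain nonzero nearby. Their positions are therefore locally constant, and hence constant on the connected set $S$. Call these positions $(i,\pi(i))$.

Now $\partial_kh_i=0$ on the box $S$ for every $k\ne\pi(i)$, so $h_i(s)=\psi_i(s_{\pi(i)})$. Since $h$ is a $C^1$ diffeomorphism between product spaces, each $\psi_i:S_{\pi(i)}\to Z_i$ is a $C^1$ diffeomorphism. ∎

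## B PAIRWISE DIVERSITY AND GENERAL DENSITIES

*Proof of Theorem 4.1.* Step 1 holds for any finite list of actions. Step 2 uses only that every two of the $\tilde c_i$ are linearly independent. Step 3 uses only that every state is an endpoint of a transition to which Step 2 applies. Condition 3′ supplies both facts. ∎

**Beyond exponential families.** Replace (2.2) by the assumption that, for each action, all $p_k$ and $\tilde p_i$ are positive and $C^2$ in their two state arguments. Define the entries of $c_k$ and $\tilde c_i$ to be the mixed derivatives $\partial_{s'_k}\partial_{s_k}\log p_k$ and $\partial_{y_i}\partial_{z_i}\log\tilde p_i$. The logarithm of (A.1) is

$$
\sum_k\log p_k\big(r_k(y)\mid s_k,a\big)-\sum_i\log\tilde p_i\big(y_i\mid h_i(s),a\big)=-\log|\det J_r(y)|.
$$

Both sides are continuous, so the equality holds everywhere near a feasible transition. Differentiating in $s_k$ and then in $y_i$ again gives (A.3), and Steps 2 and 3 are unchanged. Both theorems therefore hold in this setting, still with $C^1$ observation maps.

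## C OTHER READINGS OF FEASIBILITY

At a feasible transition, the source conditions on the current state, takes the logarithm of the transition density, and differentiates in both endpoints. Section 2.1 defines feasibility so that these operations make sense. Theorem 3.1 also holds under two broader readings.

**Boundary transitions.** Suppose that limits in $S\times S$ of feasible transitions are also called feasible. For each fixed action, both sides of (A.3) are continuous in $(s,y)$. The identity therefore extends to these limits, and Steps 2 and 3 apply as written.

**Feasibility defined by the kernel alone.** Suppose that $(s,s')$ is called feasible whenever $p(s'\mid s,a)>0$, whether or not $s$ is visited. The source uses Condition 4 in the form that every state is reachable from one anchor state (its Eq. (A.37)). Then $\prod_kb_k(s'_k)>0$ for every $s'$ except possibly the anchor. The transition density thus has full support, and it is positive everywhere by Condition 2. The state $s_1$, which follows the action $a_0$, then has positive density on $S$. Every pair of states is consequently feasible in the sense of Section 2.1, and the two readings coincide.
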